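# The Sample Complexity of Stationarity in Stochastic Convex Optimization Is Linear in the Dimension

Claude

*Autonomous unpublished manuscript*

## Abstract

A point is $\varepsilon$-stationary for a stochastic convex problem if the population subdifferential at that point contains a vector of norm at most $\varepsilon$. This is the guarantee one needs when the point is a quantile, a coverage threshold, or a vector of Lagrange multipliers. Although such points are now known to be learnable without smoothness, the number of samples that the task requires has not been determined. In this paper, we show that for 1-Lipschitz losses on $\mathbb R^d$ this number is $\Theta(d/\varepsilon)$ whenever $d^{-1/2}\le\varepsilon<1/30$. The lower bound holds for every algorithm, including those that inspect the sampled functions in full. For smaller $\varepsilon$, we place the sample complexity between $d/\varepsilon+1/\varepsilon^2$ and $d/\varepsilon+\sqrt d/\varepsilon^2$, up to constants.

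## 1 Introduction

Many learning procedures minimize a convex risk only because of its first-order condition. A median must split the population in half, a conformal threshold must reach a prescribed coverage [16], and the multipliers of a constrained classifier must make its constraints hold [10]. Small excess risk certifies none of these properties. For the loss $|x|$, every $x\ne0$ has a derivative of magnitude one, however close it is to the minimizer.

The statistical cost of small excess risk is well understood: $O(1/\varepsilon^2)$ samples suffice in any dimension [22]. For stationarity, the same is true up to logarithms of a smoothness constant [15]. Areces, Duchi and Sommers [2] posed the problem without smoothness. They gave a consistent procedure, and they pointed out the difficulty of making it quantitative. The basic question is therefore how many samples the best algorithm needs, and in particular how this number depends on the dimension.

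This question has a parallel in the generalized Neyman–Pearson lemma of Charusaie and Samadi [10]. In their framework, an optimal constrained predictor maximizes a linear combination of scores, and it meets its constraints through the way it breaks ties. Every stochastic convex problem has this form, with one constraint for each coordinate. Convex duality reduces stationarity to a single bounded constraint, which is what our upper bound needs. One-dimensional threshold problems are the building blocks of our lower bound. We chain $d$ of them so that solving each one makes another sample useless for all later ones.

Our contributions are the following:

- In Section 3, we put the problem in Neyman–Pearson form and state the minimax rate, which is $\Theta(\min\{1,d/n\})$ for all sample sizes $n\le d^{3/2}$.
- In Section 4, we construct a tracing code that remains effective when the learner sees how every possible answer would divide its sample, and then
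- we use this code to show that every algorithm with $n\le d$ samples can be forced to leave a gradient of norm $0.4\sqrt{1-n/d}$. This is our main result.
- In Section 5, we show that empirical risk minimization with a Gaussian linear term has expected residual $O(d/n+d^{1/4}/\sqrt n)$, so the lower bound is attained without logarithmic factors.

For $n\gg d^{3/2}$ our two bounds have the same order in $n$ but not in $d$. We do not close that gap.

## 2 Related Works

The closest work is [2], which proves convergence of the residual in probability, without a rate. A later paper by the same authors adds a random linear term to the regularized empirical risk and bounds the residual of its minimizer. We know that paper only through its description in [3], so we cannot compare rates, and we claim no priority for the estimator of Section 5. Foster et al. [15] treat smooth problems and remove the smoothness assumption in dimension one. Tian and Royset [24] show that subdifferentials need not converge uniformly when $d\ge2$.

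Lower bounds linear in $d$ are known for the excess risk of empirical risk minimizers [8, 9, 13], but other algorithms avoid them. We are not aware of a published lower bound for stationarity that grows with $d$ and applies to all algorithms. Appendix A credits the techniques on which we build.

## 3 Problem Setting

Let $\mathcal X\subseteq\mathbb R^d$ be nonempty, closed and convex, with normal cone $\mathcal N(x)$ at $x$. Let $Z\sim P$ index a convex 1-Lipschitz loss $f_Z:\mathbb R^d\to\mathbb R$, and assume that $F(x)=\mathbb E f_Z(x)$ is finite and has a minimizer $x^*$ over $\mathcal X$. The *residual* of $x\in\mathcal X$ is
$$\operatorname{Res}(x)=\operatorname{dist}\big(0,\partial F(x)+\mathcal N(x)\big)\in[0,1].$$

An algorithm receives $\mathcal X$ and $n$ independent functions $f_{Z_1},\dots,f_{Z_n}$, and it returns $\hat x\in\mathcal X$. It may randomize, and its computation is unlimited. We study
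$$\mathfrak M(n,d)=\inf_{\text{algorithms}}\ \sup_{\text{problems with }\|x^*\|\le1}\ \mathbb E\operatorname{Res}(\hat x).$$
We write $[N]=\{1,\dots,N\}$, and $\operatorname{TV}$ for the total variation distance between laws.

**Neyman–Pearson form.** By conjugacy,
$$f_z(x)=\max_{\|g\|\le1}\{\langle x,g\rangle-f_z^*(g)\},$$
and the maximizers form $\partial f_z(x)$. We regard $g$ as an action with reward $-f_z^*(g)$ and constraint vector $g$. Up to sign, $x$ is then the vector of multipliers in [10, Theorem 4.1]. A tie-breaking rule is a measurable selection $g(z)\in\partial f_z(x)$, and the constraint vectors that such rules achieve are [6]
$$\partial F(x)=\{\mathbb E\,g(Z): g\text{ is a tie-breaking rule at }x\}.\tag{1}$$

**Example 1 (A single constraint).** For $f_z(x)=|x-t_z|$ on $\mathbb R$, the rule compares $t_z$ with the threshold $x$. A small residual means that, after randomizing on ties, the two decisions are almost equally likely. Outside the range of $t_Z$, the residual is one.

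**Example 2 (Post-processing under many constraints).** Suppose that each of finitely many actions $a$ has a reward $\psi_0(z,a)$ and a constraint vector $\psi(z,a)\in\mathbb R^d$ of norm at most one. Set $\mathcal X=\mathbb R^d_+$ and $f_z(x)=\max_a\{\psi_0(z,a)-\langle x,\psi(z,a)\rangle\}$. If $\operatorname{Res}(x)\le\varepsilon$, then some randomized choice among the maximizing actions satisfies $\|(\mathbb E\psi)_+\|\le\varepsilon$.

**Reduction to one constraint.** The analysis in [10] uses a supporting hyperplane of a set of achievable values and, for a single constraint, the rule that breaks every tie toward the smallest constraint value. Both steps have analogues in the following certificate, which follows from convex duality. Proofs are collected in the appendices.

**Proposition 3.1.** *For every problem there is a measurable function $q(x,z)\in[-1,1]$ such that, for all $x\in\mathcal X$ and all $z_1,\dots,z_m$,*
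$$\mathbb E\,q(x,Z)=\operatorname{Res}(x),\qquad \sum_{i=1}^m q(x,z_i)\le\operatorname{dist}\Big(0,\sum_{i=1}^m\partial f_{z_i}(x)+\mathcal N(x)\Big).$$

**The minimax rate.** The next two sections lead to the following theorem.

**Theorem 3.2.** *For all $n,d\ge1$,*
$$\frac1{30}\max\Big\{\min\Big\{1,\frac dn\Big\},\frac1{\sqrt n}\Big\}\ \le\ \mathfrak M(n,d)\ \le\ \frac{3d}n+\frac{4d^{1/4}}{\sqrt n}.$$
*In particular, $\mathfrak M(n,d)=\Theta(\min\{1,d/n\})$ for $n\le d^{3/2}$. For $d^{-1/2}\le\varepsilon<1/30$, the number of samples needed for expected residual $\varepsilon$ is $\Theta(d/\varepsilon)$.*

## 4 Tracing Codes and a Lower Bound for All Algorithms

We place a copy of Example 1 in each coordinate, and we let the thresholds of coordinate $j$ depend on $x_1,\dots,x_{j-1}$. We call the members of the population *users*. We would like every acceptable value of $x_1$ to separate some sampled user from the bulk of the population. That user can then be given unrelated thresholds in all later coordinates.

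The obstacle is that the learner sees its functions everywhere. It can examine all values of $x_1$ and choose one at which its sampled users stay together. We must therefore arrange that, wherever it finds them together, they may all have left the bulk at once. The following definition isolates this requirement.

**Definition 4.1.** An *$(N,k)$-code of length $M$* consists of:

- *markers* $t_1<\dots<t_N$ in $[M]$;
- for each *key* $\kappa\in\mathbb Z$, a partition $\pi_\kappa$ of $[N]$ with a distinguished block, the *core*, which omits at most $k$ users. The partition is trivial for $\kappa\notin[M]$.

The *view* of $S\subseteq[N]$ consists of $(t_z)_{z\in S}$ and the restrictions of all $\pi_\kappa$ to $S$, with no indication of which block is the core. A key is *safe for $S$* if it lies in $[t_1,t_N]$ and its core contains $S$.

**Theorem 4.2 (Safe keys cannot be found).** *For all $N>k\ge1$ and $\eta\in(0,1)$, there are an integer $M$ and a random $(N,k)$-code of length $M$ with the following property. For every $S$ with $|S|\le k$, every randomized function of the view of $S$ outputs a safe key for $S$ with probability at most $\eta$.*

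When $N\gg k^2$, the core of any fixed key contains almost every $k$-set. The theorem says that a sample nevertheless cannot locate such a key between the extreme markers. It includes the case $S=\emptyset$, in which every key of $[t_1,t_N]$ is safe.

Chaining these codes raises a second obstacle. Convex losses are continuous, so the thresholds must pass continuously from one code to another, and the learner may aim for the transitions. We join codes by taking maxima of their translates. This operation keeps the transitions as hard as the codes themselves, and it gives the following theorem.

**Theorem 4.3 (One sample per dimension).** *For every $d$ there is a finitely supported prior on problems with $\mathcal X=\mathbb R^d$, infinitely differentiable losses and $\|x^*\|\le1$, such that every algorithm with $n\le d$ samples satisfies*
$$\Pr\Big(\|\nabla F(\hat x)\|\ge0.4\sqrt{1-n/d}\Big)\ge0.99 .$$

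The smoothness constants of these losses are enormous. This is unavoidable, since the upper bounds of [15] are polylogarithmic in that constant.

## 5 Tilted Empirical Minimization and Its Statistical Generalization

The previous section shows that each dimension can cost one sample. We now show that, for the following form of objective perturbation, the total cost of curvature is at most $d$ samples.

> **Algorithm 1: Tilted empirical minimization**
>
> **Require:** $\mathcal X$, losses $f_1,\dots,f_n$, and parameters $\lambda,\sigma>0$.
> 1. Draw a centered Gaussian vector $V$ with covariance $\sigma^2I_d$.
> 2. **Return** $\arg\min_{x\in\mathcal X}\ \sum_i f_i(x)+\frac\lambda2\|x\|^2-\langle V,x\rangle$.

**Theorem 5.1 (Stability).** *Fix convex 1-Lipschitz functions $f_1,\dots,f_m$, and let $\lambda>0$ and $\sigma\ge2$. Let $X$ be the output of Algorithm 1 on these functions, and let $X^{(i)}$ be its output when $f_i$ is removed. Then*
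$$\sum_{i=1}^m\operatorname{TV}(X,X^{(i)})\le d+\frac m\sigma .$$

Total variation controls every bounded function, however discontinuous. We can therefore apply this theorem to the certificate of Proposition 3.1, and no uniform convergence is needed.

**Theorem 5.2 (Generalization of stationarity).** *With $\sigma=\sqrt{2n}/d^{1/4}$ and any $\lambda>0$, Algorithm 1 on $n$ samples satisfies*
$$\mathbb E\operatorname{Res}(\hat x)\le\frac{2d+\lambda\|x^*\|}{n}+\frac{4d^{1/4}}{\sqrt n}.$$

Since $\lambda$ can be arbitrarily small, the radius one in the definition of $\mathfrak M$ can be replaced by any known radius. In Example 2, the bound does not depend on the number of actions.

## 6 Conclusion

Minimizing a convex Lipschitz risk takes a number of samples that is independent of the dimension, whereas finding a nearly stationary point takes a number that is linear in it. We determined this number up to a universal constant for $d^{-1/2}\le\varepsilon<1/30$. It remains open whether the term $\sqrt d/\varepsilon^2$ is necessary at higher accuracy.

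## A Extended Related Works

Tracing an interior point back to a sample originates in differential privacy [7], and it is closely tied to Ramsey theory [1]. Disabling traced samples one at a time is the strategy of [17, 23] in adaptive data analysis. There the learner cannot look ahead at the queries that other answers would produce, and the adversary's informational advantage has been questioned in [12, 20]. Theorem 4.2 is designed for a learner that can look ahead. The principle that each linear order costs one sample also appears in the compression argument of [5]. The random clocks in Appendix C come from a theorem stated in [18].

Making small oscillations convex by adding a curved term is used in [24]. The change of variables in Appendix E is the standard tool for objective perturbation [11, 19], where the Jacobian is controlled through smoothness. We instead sum its changes over the sample. The passage from distributional stability to generalization follows [4, 14]. Under VC-type assumptions, which we do not make, subdifferentials converge uniformly [21].

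## B Proof of Proposition 3.1

The set $\partial F(x)+\mathcal N(x)$ is closed and convex. Let $v(x)$ be its element of least norm, and let $e=v/\|v\|$, with $e=0$ if $v=0$. The minimum of $\langle e,\cdot\rangle$ over this set is $\|v\|$. Since $\mathcal N(x)$ is a cone, it follows that
$$\langle e,\nu\rangle\ge0\quad\text{for all }\nu\in\mathcal N(x),\qquad \min_{g\in\partial F(x)}\langle e,g\rangle=\operatorname{Res}(x).$$
Define
$$q(x,z)=\min_{g\in\partial f_z(x)}\langle e(x),g\rangle=-f_z'(x;-e(x)).$$
Dominated convergence gives $\mathbb Eq(x,Z)=-F'(x;-e)=\operatorname{Res}(x)$. For any $g_i\in\partial f_{z_i}(x)$ and $\nu\in\mathcal N(x)$,
$$\sum_iq(x,z_i)\le\Big\langle e,\sum_ig_i+\nu\Big\rangle\le\Big\|\sum_ig_i+\nu\Big\|.$$

Finally, $v$ is the pointwise limit of the continuous gradients of the Moreau envelopes of $F$ restricted to $\mathcal X$. Hence $v$ is Borel, and $q$ is measurable as a limit of difference quotients. ∎

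## C Proof of Theorem 4.2

We use the following result [18, Theorem 10]. *For every $L\ge1$ and $\theta>0$, there is a bounded random sequence of integers $1\le\phi_1<\dots<\phi_L$ such that any two of its subsequences of equal length are within $\theta$ in total variation.* We first make it robust to shifts.

**Lemma C.1 (Clocks).** *For every integer $R\ge L^2/\theta$ there is a bounded random sequence of integers $0=\xi_0<\xi_1<\dots<\xi_L$ such that:*

1. *all increments are at least $R$;*
2. *given the other terms, each $\xi_i$ with $i\ge1$ takes any fixed value with probability at most $1/R$;*
3. *for all $1\le i_1<\dots<i_r\le L$ and $s_1,\dots,s_r\in\{0,\dots,L\}$, the law of $(\xi_{i_a}+s_a)_{a\le r}$ is within $2\theta$ of the law of $(\xi_1,\dots,\xi_r)$.*

*Proof.* Set $\xi_i=2R\phi_i+U_i$, where the $U_i$ are uniform on $[R]$ and independent of each other and of $\phi$. The first two properties are immediate. In the third, removing the shifts costs at most $rL/R\le\theta$, and changing the indices costs at most $\theta$. ∎

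We prove the theorem in four steps: (i) we build the code from a random tree, (ii) we describe what $S$ sees of this tree, (iii) we show that everything below the top layer of that description can be simulated, and (iv) we show that the top layer hides the safe keys.

**Step (i).** We construct an ordered tree whose internal nodes are labelled by subsets of $[N]$. A node with label $T$ is a *$T$-node*. Let $\mathcal A$ be a list of all sets of size at most $k$, and let $\mathcal A_z$ be the sublist of those that contain $z$. The root has label $[N]$, and its children have, in order, the labels
$$\mathcal A,\quad \mathcal A_1,\{1\},\mathcal A_1,\quad \mathcal A_2,\{2\},\mathcal A_2,\quad\dots,\quad \mathcal A_N,\{N\},\mathcal A_N,\quad\mathcal A.\tag{2}$$
The displayed child $\{z\}$ is the *marked child* of $z$. Let $\rho$ be the length of (2), and set $\theta=\eta/2^{k+2}$.

We treat the label sizes $s=k,k-1,\dots,0$ in turn. Let $L_s$ be a deterministic bound on the total number of children of nodes whose labels have more than $s$ elements. Choose an integer $R_s$ such that
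$$R_s\ge L_s^2/\theta,\qquad R_s\ge4\rho\,2^{k\rho}/\eta,\qquad L_s2^k(1-2^{-k})^{R_s}\le\theta/k.\tag{3}$$
For each $T$ of size $s$, draw an independent clock $\xi^T$ with parameters $(L_s,\theta,R_s)$. Give the $i$-th $T$-node from the left $\xi^T_i-\xi^T_{i-1}$ children. If $T\ne\emptyset$, their labels are independent uniform proper subsets of $T$. If $T=\emptyset$, they are leaves.

Call the tree *rich* if every non-root node with a nonempty label has each proper subset of that label among the labels of its children. By (3), the tree is rich with probability at least $1-\theta$.

Let $M_0$ bound the number of leaves, and draw $J$ independently and uniformly from $[\lceil M_0/\eta\rceil]$. Number the leaves $J+1,J+2,\dots$ from left to right, and set $M=M_0+\lceil M_0/\eta\rceil$. If the labels above leaf $\kappa$ are $[N]\supsetneq T_1\supsetneq T_2\supsetneq\dots\supsetneq\emptyset$, set
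$$\pi_\kappa=\{[N]\setminus T_1,\ T_1\setminus T_2,\ \dots\},$$
with core $[N]\setminus T_1$. All other keys have the trivial partition. The marker $t_z$ is the first leaf below the marked child of $z$.

For $S=\emptyset$ the view carries no information, and any fixed key is a leaf with probability at most $\eta$. We may therefore assume that $S\ne\emptyset$. We condition on $J$ and reveal it to the guessing rule.

**Step (ii).** The *trace* of a $T$-node is $T\cap S$. A *$B$-head* is a node of trace $B$ that is either the root or has a parent with a different trace. An *exit* of a $B$-head is a descendant that is a head or a leaf and whose parent has trace $B$. For $B\ne\emptyset$ the exits are heads, and the *word* of a $B$-head is the sequence of their traces. For $B=\emptyset$ the exits are leaves, and the word records only their number.

Let $Y_B$ be the list of the words of all $B$-heads, from left to right. Thus $Y_S$ is the word of the root. For $z\in S$, let $m_z$ be the index of the first exit of the root that lies at or below the marked child of $z$.

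The lists $(Y_B)_{B\subseteq S}$ determine the ordered tree formed by the heads and leaves. The restriction of $\pi_\kappa$ to $S$ consists of the successive differences of the traces above $\kappa$, and $t_z$ is the first leaf below the $m_z$-th exit of the root. Hence the view is a function of $(Y_B)_B$ and $(m_z)_{z\in S}$, and we give all of these to the rule.

Call a child of the root a *target* if it has empty trace and lies between the marked children of $1$ and $N$, inclusive. Targets are exits of the root, and every safe key lies below a target. It therefore suffices to bound the probability of guessing the index of a target in $Y_S$.

**Step (iii).** Each label has its own clock and its own independent supply of labels for children. We may thus expose the tree in phases, one for each $B\subseteq S$, in nonincreasing order of $|B|$. Phase $B$ has three parts:

- (a) Go through the non-root labels $T\ne B$ with $T\cap S=B$, in nonincreasing order of size. Reveal $\xi^T$. For each child of a $T$-node, reveal whether it has trace $B$, and if so reveal its label.
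- (b) Reveal $\xi^B$.
- (c) If $B\ne\emptyset$, reveal the labels of the exits of the $B$-heads.

When a label is treated, all nodes carrying it are already known, since their parents have strictly larger labels.

Before part (c), the traces of the exits are independent and uniform over the proper subsets of $B$, except for the children of the root, whose traces are fixed. Indeed, if $T\cap S=B$, then each proper subset of $B$ is the trace of exactly $2^{|T\setminus B|}$ proper subsets of $T$.

Now let $B\ne S$. The number $r$ of $B$-heads is determined by the earlier lists. After part (a), the total number of exits of the first $a$ of these heads has the form
$$\xi^B_{i_a}+s_a .$$
Here $i_a$ counts the $B$-nodes in their subtrees, and $s_a\le L_{|B|}$ counts their exits whose parents have larger labels. Both numbers are already known, and $\xi^B$ is independent of everything revealed so far.

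In a rich tree, every $B$-head either is a $B$-node or has one as a child. Thus $1\le i_1<\dots<i_r$ except with probability $\theta$. When these inequalities hold, Lemma C.1(3) shows that the conditional law of $Y_B$ is within $2\theta$ of a law that depends only on $B$ and $r$. That law has cumulative lengths distributed as $(\xi^B_1,\dots,\xi^B_r)$, and independent uniform letters.

We replace each $Y_B$ with $B\ne S$, in turn, by a draw from that law, chosen arbitrarily if $r>L_{|B|}$. By the chain rule for total variation, this changes the joint law of the lists and of the outcome of phase $S$ by at most $3\theta\,2^k=3\eta/4$. The indices of the targets are determined by phase $S$. After the replacement, the guess is a randomized function of $Y_S$ and $(m_z)_{z\in S}$ alone.

**Step (iv).** Condition on part (a) of phase $S$. Let $\ell$ be the number of $S$-nodes, and let $i(z)$ be the number of them strictly to the left of the marked child of $z$. Up to additive constants that are now fixed:

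- the length of $Y_S$ is $\xi^S_\ell$;
- $m_z$ is $\xi^S_{i(z)}$;
- the index of a given target is $\xi^S_i$, where $i$ is the number of $S$-nodes to its left.

The two outer lists in (2) contain $S$, so $0<i<\ell$. For $z\in S$, the target does not contain $z$. A full copy of $\mathcal A_z$, which includes $S$, therefore separates it from the marked child of $z$. Hence $i\ne i(z)$.

Given $\xi^S$, at most $\rho$ letters of $Y_S$ are fixed, and the rest are independent and uniform. The conditional law of $Y_S$ is therefore at most $2^{k\rho}$ times the uniform law on words of the same length. Under the uniform law, the guess is a randomized function of $\xi^S_\ell$ and $(\xi^S_{i(z)})_{z\in S}$. By Lemma C.1(2), it hits a given target with probability at most $1/R_{|S|}$.

There are at most $\rho$ targets, so the success probability is at most $\rho\,2^{k\rho}/R_{|S|}\le\eta/4$. Adding the error of Step (iii) completes the proof. ∎

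## D Proof of Theorem 4.3

We take five steps: (i) we fix a sequence of grids, (ii) we attach codes to them and define thresholds, (iii) we turn the thresholds into convex losses, (iv) we show that the learner finds no safe key, and (v) we count the coordinates that it can solve.

Throughout, $b=d(2\cdot7^d)^d$ and $N=100\,d\,5^db$. The user $Z$ is uniform on $[N]$.

**Step (i).** For $j=1,\dots,d$, define the following deterministic objects in order.

- Let $h_j$ be the reciprocal of an integer, with $h_1=1$ and $h_j\le h_l/(10M_l)$ for all $l<j$.
- Let $\Gamma_j$ be the set of points of $h_j\mathbb Z^{j-1}$ in $\prod_{l<j}[0,M_l+1]$. In particular, $\Gamma_1$ is a single point.
- Let $\eta_j=1/(100d|\Gamma_j|)$, and let $M_j$ be the length given by Theorem 4.2 for $(N,d,\eta_j)$.

Write $Q=\prod_{l\le d}[0,M_l+1]$. For $u\in Q$, call $w\in\Gamma_j$ *active* at $u$ if $\|u_{<j}-w\|_\infty\le2h_j$. At most $5^d$ points of each grid are active. Define a penalty and a key by
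$$p_w(u)=M_j\Big(\frac{\|u_{<j}-w\|_\infty}{h_j}-1\Big)_+,\qquad \kappa_w(u)=\Big\lfloor u_j+p_w(u)+\frac12\Big\rfloor .$$
For $j\le d+1$, the history of $u$ before level $j$ is
$$A_j(u)=\{(v,\kappa_v(u)) : l<j,\ v\in\Gamma_l\text{ is active at }u\}.$$
For $w\in\Gamma_j$, let $A(w)$ be the union of $A_j(u)$ over all $u\in Q$ at which $w$ is active.

We claim that $|A(w)|\le7^d$. Any $v\in\Gamma_l$ that occurs in $A(w)$ is within $3h_l$ of $w_{<l}$, which leaves at most $7^{l-1}$ choices. On the set where $w$ is active, $u_l+p_v(u)$ varies by at most $4h_j(1+M_l/h_l)<1$. Each $v$ therefore occurs with at most two keys. Summing over $l<j$ proves the claim.

**Step (ii).** Level by level, we attach to each $w\in\Gamma_j$ a partition $\Pi_w$ of $[N]$ with a *main block* $K_w$. Each block $C\in\Pi_w$ then receives a fresh independent code $G_{w,C}$ on all of $[N]$, drawn from Theorem 4.2 with parameters $(N,d,\eta_j)$. We abbreviate $G_w=G_{w,K_w}$.

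The partitions are defined as follows. For a grid point $v$ of an earlier level and a key $\kappa$, let $\Pi_{v,\kappa}$ be obtained by cutting each $C\in\Pi_v$ according to the partition of $G_{v,C}$ at $\kappa$. Let $K_{v,\kappa}$ be the intersection of $K_v$ with the core of $G_v$ at $\kappa$. Then $\Pi_w$ is the common refinement of the $\Pi_{v,\kappa}$ over $(v,\kappa)\in A(w)$, and
$$K_w=\bigcap_{(v,\kappa)\in A(w)}K_{v,\kappa}.\tag{4}$$
At level one, the partition is trivial and $K_w=[N]$.

If the main blocks before level $j$ omit at most $b_{j-1}$ users, then those of level $j$ omit at most $7^d(b_{j-1}+d)$. By induction, every main block omits at most $b$ users. In particular, it is nonempty and is indeed a block of $\Pi_w$.

Let $t_{w,z}$ be the marker of $z$ in the code of its own block of $\Pi_w$. For $u\in\mathbb R^d$, let $\bar u$ be its projection onto $Q$, and define the thresholds
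$$c_{j,z}(u)=\max_{w\in\Gamma_j}\{t_{w,z}-p_w(\bar u)\}.\tag{5}$$
This is a Lipschitz function of $u_{<j}$. Some grid point has zero penalty, and inactive points have penalty above $M_j$. Hence $c_{j,z}\in[1,M_j]$, and the maximum is attained at an active point.

**Step (iii).** There are finitely many realizations of the codes, so the following constants can be chosen deterministically. Mollify $c_{j,z}$ in the variables $u_{<j}$, with a radius at most one and small enough that the result $\tilde c_{j,z}$ satisfies $|\tilde c_{j,z}-c_{j,z}|\le1/8$. The function $\tilde c_{j,z}$ has bounded first and second derivatives, and its derivative in $u_l$ vanishes when $|u_l|>M_l+2$.

Put $u_l=x_l/\delta_l$ and $e_{j,z}(x)=\delta_j\tilde c_{j,z}(u)$. We choose $\delta_1,\delta_2,\dots$ successively, so small that
$$\delta_j(M_j+2)\le\frac1{2d},\qquad \|\nabla e_{j,z}\|_\infty\le\frac1{40d},\qquad\|\nabla^2e_{j,z}\|_{\rm op}\le\frac1{40d}.$$
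This is possible because $\tilde c_{j,z}(u)$ involves only $\delta_1,\dots,\delta_{j-1}$. With $\beta=\min_j\delta_j/100$ and $\omega(t)=\sqrt{t^2+\beta^2}$, define
$$f_z(x)=\frac1{2\sqrt d}\sum_{j=1}^d\Big[\omega\big(x_j-e_{j,z}(x)\big)+\frac3{40}\sqrt{1+x_j^2}\Big].$$

Let $D(x)$ be the diagonal matrix with entries $\mathbf 1\{|x_l|\le1\}$. Row and column $l$ of $\nabla^2e_{j,z}$ vanish when $|x_l|>1$, so $\pm\nabla^2e_{j,z}\preceq D/(40d)$. Since $\omega''\ge0$ and $|\omega'|\le1$,
$$2\sqrt d\,\nabla^2f_z\succeq\Big(-\frac1{40}+\frac3{40}\,2^{-3/2}\Big)D\succeq0 .$$
Moreover,
$$\big|2\sqrt d\,\partial_jf_z(x)-\omega'\big(x_j-e_{j,z}(x)\big)\big|\le\frac1{40}+\frac3{40}=\frac1{10}.\tag{6}$$
Thus $f_z$ is convex, infinitely differentiable and 1-Lipschitz. Finally,
$$2\sqrt d\,\big(F(x)-F(0)\big)\ge\|x\|_1-\sum_j(2\delta_jM_j+\beta)\ge\|x\|_1-1,$$
so $F$ has a minimizer in the unit ball.

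**Step (iv).** Condition on the sampled users, and let $S$ be the set that they form, so that $|S|\le n\le d$. From now on, $u$ denotes the rescaled output, with $u_j=\hat x_j/\delta_j$. We claim that, with probability at least $0.99$,
$$\text{for every grid point }w,\text{ the key }\kappa_w(\bar u)\text{ is not safe for }S\cap K_w\text{ in }G_w.\tag{7}$$

Define the *record* of level $l$ as follows. For each $v\in\Gamma_l$, it contains the restriction of $\Pi_v$ to $S$, together with the view of each nonempty set $C\cap S$ in the code $G_{v,C}$. The records determine the sampled losses, and they have two further properties.

- The restriction of $\Pi_v$ to $S$ is a function of the records of earlier levels.
- Given all codes of earlier levels, the views of level $l$ are independent, and their laws depend only on the sets $C\cap S$.

Consequently, given all codes up to level $j$, the law of the later records depends only on the records up to level $j$.

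Fix $w\in\Gamma_j$. Condition on all codes of levels below $j$, and on all codes of level $j$ other than $G_w$. This fixes $B=S\cap K_w$ and leaves the law of $G_w$ unchanged. The records up to level $j$ are now a function of the view of $B$ in $G_w$. Hence $\kappa_w(\bar u)$ is a randomized function of that view.

By Theorem 4.2, this key is safe for $B$ with probability at most $\eta_j$. Since $\sum_j|\Gamma_j|\eta_j=0.01$, a union bound proves the claim.

**Step (v).** Assume (7). Call a user *regular* if it belongs to $K_w$ for every grid point $w$ that is active at $\bar u$. At most $d\,5^db=N/100$ users are not regular. Call coordinate $j$ *balanced* if
$$\min_{z\text{ regular}}c_{j,z}(u)-\frac14\ \le\ u_j\ \le\ \max_{z\text{ regular}}c_{j,z}(u)+\frac14 .$$

We show that at most $n$ coordinates are balanced. Consider the increasing sequence of sets
$$S_j=S\setminus\bigcap_{(v,\kappa)\in A_j(\bar u)}K_{v,\kappa},\qquad j=1,\dots,d+1 .$$
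Let $j$ be balanced. Then $u_j\in[3/4,M_j+1/4]$, so $\bar u_j=u_j$. Let $z$ and $z'$ be regular users that attain the maximum and the minimum above, and let $w$ be an active point that attains (5) for $z$. Then
$$t_{w,z'}-\frac14\ \le\ c_{j,z'}(u)+p_w(\bar u)-\frac14\ \le\ u_j+p_w(\bar u)\ \le\ t_{w,z}+\frac14 .$$
Both users lie in $K_w$, so $\kappa_w(\bar u)$ lies between two markers of $G_w$.

By (7), some user of $S\cap K_w$ is outside the core of $G_w$ at this key. That user belongs to $S_{j+1}$. It does not belong to $S_j$, by (4) and the inclusion $A_j(\bar u)\subseteq A(w)$. Each balanced coordinate therefore strictly enlarges $S_j$, and there are at most $|S|\le n$ of them.

If $j$ is not balanced, then $x_j-e_{j,z}(x)$, evaluated at $\hat x$, has the same sign for all regular $z$ and has magnitude at least $\delta_j/8$. At such arguments $|\omega'|\ge0.99$. By (6),
$$2\sqrt d\,|\partial_jF(\hat x)|\ge0.99^2-0.01-0.1>0.8 .$$
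At least $d-n$ coordinates are not balanced, so $\|\nabla F(\hat x)\|\ge0.4\sqrt{1-n/d}$. ∎

## E Proof of Theorem 5.1

We first treat smooth unconstrained problems, and then pass to the limit.

**Step (i).** Suppose that the $f_i$ are smooth, and that the constraint and the quadratic term are replaced by a smooth $\lambda$-strongly convex function $\Phi$. Write
$$g_i=\nabla f_i,\qquad T=\nabla\Phi+\sum_ig_i,\qquad H=\nabla T,\qquad A_i=H^{-1/2}(\nabla^2f_i)H^{-1/2}.$$
Then $A_i\succeq0$ and $\sum_iA_i\preceq I$. For every $s\ge-1$, the map $T+sg_i$ is the gradient of a smooth strongly convex function, and so it is a diffeomorphism of $\mathbb R^d$. If $\gamma$ denotes the density of $V$, then
$$p_{i,s}(x)=\gamma\big(T(x)+sg_i(x)\big)\det\big(H(x)+s\nabla^2f_i(x)\big)$$
is a probability density. It is the density of $X$ for $s=0$, and of $X^{(i)}$ for $s=-1$.

Evaluate all quantities at $X=T^{-1}(V)$, and put $W_i=-\langle V,g_i\rangle/\sigma$. We obtain
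$$\frac{p_{i,s}}{p_{i,0}}=\exp\Big(\frac{sW_i}\sigma-\frac{s^2\|g_i\|^2}{2\sigma^2}\Big)\det(I+sA_i).\tag{8}$$

The variable $W_i$ need not be Gaussian, because $g_i$ depends on $V$. However, (8) has expectation one, and at $s=\sigma$ its determinant is at least one. Hence $\mathbb Ee^{W_i}\le e^{1/2}$. The inequality $t_+\le e^{t-1}$ then gives $\mathbb E(W_i)_+\le e^{-1/2}$.

Next take $s=-1$. We have $1-\operatorname{tr}A_i\le\det(I-A_i)\le1$, and $(1-e^{-a}c)_+\le a_++1-c$ for all $a\in\mathbb R$ and $c\in[0,1]$. Therefore
$$\operatorname{TV}(X,X^{(i)})=\mathbb E\Big(1-\frac{p_{i,-1}}{p_{i,0}}\Big)_+\le\frac{e^{-1/2}}\sigma+\frac1{2\sigma^2}+\mathbb E\operatorname{tr}A_i\le\frac1\sigma+\mathbb E\operatorname{tr}A_i .$$
Summing over $i$ and using $\sum_i\operatorname{tr}A_i\le d$ proves the bound.

**Step (ii).** In general, mollify each $f_i$ at radius $1/r$, which preserves convexity and the Lipschitz constant. Let $\Phi$ be $\lambda\|x\|^2/2$ plus the mollification of $r\operatorname{dist}(x,\mathcal X)$ at radius $1/r^2$. Each mollification changes its function by at most $1/r$.

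For fixed $V$, the resulting minimizers remain bounded as $r\to\infty$. Every limit point is feasible and optimal for the original strongly convex problem, so the minimizers converge to $X$. The same holds for $X^{(i)}$. Total variation is lower semicontinuous under weak convergence, and hence the bound of Step (i) passes to the limit. ∎

## F Proof of Theorem 5.2

If $\sigma<2$, the claimed bound exceeds one and there is nothing to prove. Otherwise, draw $m=n+1$ samples and define $X$ and $X^{(i)}$ as in Theorem 5.1. Each $X^{(i)}$ has the law of $\hat x$ and is independent of $Z_i$. By optimality,
$$y:=V-\lambda X\in\sum_i\partial f_{Z_i}(X)+\mathcal N(X).$$
Proposition 3.1 and Theorem 5.1, the latter applied conditionally on the sample, give
$$\mathbb E\operatorname{Res}(\hat x)=\frac1m\sum_i\mathbb E\,q(X^{(i)},Z_i)\le\frac1m\mathbb E\sum_iq(X,Z_i)+\frac{2d}m+\frac2\sigma\le\frac{\mathbb E\|y\|}m+\frac{2d}m+\frac2\sigma .$$

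It remains to bound $y$. By (1), there is a tie-breaking rule $g$ at $x^*$ with $-\mathbb Eg(Z)\in\mathcal N(x^*)$. The vector $w=\sum_i(g(Z_i)-\mathbb Eg(Z))$ lies in $\sum_i\partial f_{Z_i}(x^*)+\mathcal N(x^*)$, and $\mathbb E\|w\|\le\sqrt m$.

Monotonicity of subdifferentials gives $\langle y-w,X-x^*\rangle\ge0$. With $a=V-\lambda x^*$, this reads $\langle y-w,y-a\rangle\le0$. Thus $y$ lies in the ball with diameter $[w,a]$, and $\|y\|\le\|w\|+\|a\|$. It follows that
$$\mathbb E\operatorname{Res}(\hat x)\le\frac1{\sqrt n}+\frac{\sigma\sqrt d}n+\frac2\sigma+\frac{2d+\lambda\|x^*\|}n .$$
For our choice of $\sigma$, the first three terms sum to at most $(1+2\sqrt2)d^{1/4}/\sqrt n\le4d^{1/4}/\sqrt n$. ∎

## G Proof of Theorem 3.2

The upper bound is Theorem 5.2 with $\lambda=1$. We prove the two lower bounds separately.

**Step (i).** Let $\alpha=\min\{1,d/(4n)\}$. Draw a problem from the prior of Theorem 4.3, and replace its loss by the zero function with probability $1-\alpha$. This preserves the minimizers and multiplies the residual by $\alpha$.

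By Markov's inequality, with probability at least $1/2$ there are at most $d/2$ nonzero samples. Conditioning on which samples are nonzero and applying Theorem 4.3, we obtain
$$\mathbb E\operatorname{Res}(\hat x)\ge\alpha\cdot\frac12\cdot0.99\cdot\frac{0.4}{\sqrt2}\ge\frac1{30}\min\Big\{1,\frac dn\Big\}.$$

**Step (ii).** Let $f_z(x)=\frac12\big(\sqrt{1+x_1^2}-zx_1\big)$ on $\mathbb R^d$, where $Z\in\{-1,1\}$ has mean $\mu$ or $-\mu$, and $\mu=1/(4\sqrt n)$. Both problems have a minimizer in the unit ball, and at every point their residuals sum to at least $\mu$.

The Kullback–Leibler divergence between the two sample laws is $n\mu\log\frac{1+\mu}{1-\mu}\le\frac83n\mu^2=\frac16$. By Pinsker's inequality, their total variation distance is below $0.3$. One of the two problems therefore has expected residual at least $0.35\mu\ge1/(30\sqrt n)$.

The last two assertions follow because $\mathfrak M\le1$, because $d^{1/4}/\sqrt n\le d/n$ for $n\le d^{3/2}$, and because $\sqrt d/\varepsilon^2\le d/\varepsilon$ for $\varepsilon\ge d^{-1/2}$. ∎
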